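\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=25mm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\veps}{\varepsilon}
\newcommand{\kap}{\kappa}
\newcommand{\bphi}{\bm{\varphi}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bom}{\bm{\omega}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bd}{\bm{d}}
\newcommand{\bze}{\bm{\zeta}}
\newcommand{\Fm}{\bm{F}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\Hel}{\mathsf{H}}
\newcommand{\Ror}{\mathcal{R}^{\mathrm{or}}_n}
\newcommand{\Rfe}{\mathcal{R}^{\mathrm{fe}}_n}

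\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{The minimax exponent of the excess over the oracle variance in amplitude
estimation with a sign-preserving fractional-power basis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Polynomial estimators built on the functions $\sgn(\veps)|\veps|^{q_j}$ show a substantial
finite-sample loss in simulations when an exponent is below one, and a correction has been left
as an open problem. We determine how much any correction can achieve uniformly over the noise
law. The target is the amplitude of a known $C^2$ signal without degenerate critical points,
observed with an unknown constant term. The basis is fixed, with exponents
$1=q_1>\dots>q_S=q>0$. The errors are independent, with a common centered density that has an
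exponential tail bound and H\"older order $\beta\in[0,1]$. The minimax excess of the normalized
mean squared error over the oracle variance of the basis is $n^{-\gamma+o(1)}$, where
$\gamma(q,\beta)$ is explicit and has four regimes. For bounded densities
$\gamma=\min\{q,(1+2q)/(5-2q)\}$, and for Lipschitz densities $\gamma=(1+q)/2$. Since $\gamma<1$,
every estimator loses a polynomially growing number of observations in the worst case. The lower
bound holds even when the density is known. An estimator that knows only the class of densities
attains the rate $n^{-\gamma}$ up to logarithms.
\end{abstract}

\section{Introduction}

\subsection{Problem}

A polynomial estimator combines a few functions of the residuals, with weights determined by noise
moments. For the basis $\sgn(\veps)|\veps|^{q_j}$, \citet{Za} shows that estimating these moments
adds a matrix of rank at most one to the asymptotic covariance. If the model has a constant term,
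the other parameters keep their oracle variance. For a normalized amplitude this variance is
$1/\kap$, where $\kap=\bb^\top\Fm^{-1}\bb$, $\Fm$ is the covariance matrix of the basis, and
$b_j=q_j\E|\veps|^{q_j-1}$.

The simulations in that paper depart from the limit when $\bb$ contains moments of negative order.
With $n=5000$ and smallest exponent $0.573$, the variance relative to least squares exceeds its
predicted value by $0.04$ to $0.09$. The author attributes this to bias in the estimated weights
and leaves the construction of a correction open.

We ask how small the excess over $1/\kap$ can be made, uniformly over a class of noise laws, when
all estimators are allowed. We treat the amplitude of a known signal with an unknown constant
term. Let $q<1$ be the smallest exponent, and let the density have an exponential tail bound and
H\"older order $\beta\in[0,1]$. Under Assumption~\ref{ass}, Theorem~\ref{thm:main} shows that the
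minimax excess is $n^{-\gamma+o(1)}$, where
\begin{equation}\label{eq:gamma}
\gamma=\gamma(q,\beta)=
\begin{cases}
\dfrac{q+\beta}{1+2\beta}, & \beta\le\dfrac{1-q}{3},\quad q\le\dfrac12,\\[2.2ex]
\dfrac{1+2q}{5-2q}, & \beta\le\dfrac{1-q}{3},\quad q\ge\dfrac12,\\[2.2ex]
\dfrac{3(q+\beta)}{4-q+3\beta}, & \dfrac{1-q}{3}\le\beta\le\dfrac{2+q}{3},\\[2.2ex]
\dfrac{q+\beta}{2}, & \dfrac{2+q}{3}\le\beta\le1.
\end{cases}
\end{equation}
In particular, no correction gives the usual $O(1/n)$ remainder uniformly, even over Lipschitz
densities. The exponent is the same whether the density is known or unknown.

The obstruction is the negative-order moment in the definition of $\kap$. An oscillation of the
density at zero, with height $a$ and width $w$, can raise $\kap$ by order $aw^q$. If $w$ is below
$n^{-1/2}$, residuals from a preliminary fit do not resolve the oscillation. We show that, as long
as $na^2w$ is small, the leading bound on what any estimator gains from it is $n^3a^4w^4$. A
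matching correction uses pairs of observations with nearby design points, whose residuals are
displaced by almost the same amount. Comparing these two orders gives~\eqref{eq:gamma}.

\subsection{Related results}

\subsubsection{Fractional-power bases}
The closest work is \citet{Za}. It identifies $q>1/2$ as the condition for finite variance of the
sample version of $\bb$, and $q>2/3$ as the condition for its truncation bias to be negligible at
rate $\sqrt n$. The sequel \citep{Zb} extends the theory to half-line bases and defines a regular
domain by $q>1/2$. The limit theorems in both papers are of first order. Our lower bound applies
on both sides of these thresholds.

\subsubsection{Adaptation and deficiency}
At a fixed density with finite Fisher information, a regression slope can be estimated efficiently
without knowing the density \citep{Bickel}. \citet{Feng} attain the best asymptotic variance among
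convex $M$-estimators. \citet{Lai} and \citet{Kao} choose the power of an $L_p$ loss to adapt the
rate of convergence. Comparison by the number of observations lost is due to \citet{HL}, and
\citet{ABZ} derive such expansions for rank tests. Here the density may change with $n$, and the
question is the order of the worst-case remainder.

\subsubsection{Finite-sample location estimation}
That fine features of a density can be useless in finite samples is known. The Gaussian density
with a sawtooth in \citet{GLPV} is an example, and it is the nearest precedent for our
perturbation. \citet{GLP} attain a smoothed Fisher information bound for an unknown symmetric
density, with relative error $O(n^{-1/13})$ at fixed confidence. \citet{CV} and \citet{CS} match
known-density rates for mixtures of symmetric log-concave laws, up to logarithmic factors in the
sample size. These results do not determine a second-order term. Our contribution is the exact
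exponent of that term for the benchmark $1/\kap$, with both bounds.

\subsubsection{Tools}
The lower bound uses the best equivariant estimator \citep{Pitman} and a second-moment bound for
mixtures. The upper bound uses sample splitting \citep{Schick}, Gaussian deconvolution of a score
as in measurement-error models \citep{Stefanski}, and a Littlewood--Paley decomposition. Its last
step keeps the parameter values that pass tests at many scales, in the spirit of \citet{CV}. None
of these devices is new.

\section{Model, noise, basis and notation}

The observations are
\begin{equation}\label{eq:model}
y_i=A_0+Ax_i+\veps_i,\qquad i=1,\dots,n,\qquad (A_0,A)\in\R^2 .
\end{equation}
The $x_i$ are the values $s(i/n)$ of a known signal, centered and scaled so that $\sum_ix_i=0$ and
$\sum_ix_i^2=n$. For a noise density $f$ put $c_2=\E\veps^2$ and
\[
\varphi_j(x)=\sgn(x)|x|^{q_j},\quad
\bz=\bphi-\E\bphi(\veps),\quad
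\Fm=\E[\bz\bz^\top],\quad
\bb=\E\bphi'(\veps),\quad
\kap(f)=\bb^\top\Fm^{-1}\bb .
\]
In this model the feasible covariance of \citet{Za} is $\operatorname{diag}(c_2,1/\kap)$. The first
entry carries the rank-one term, and the sample mean attains it exactly for every $n$. We therefore
study the second entry.

\subsection{Regularity conditions}

\begin{assumption}\label{ass}
The signal $s$, the exponents and the numbers $L$ and $\beta$ do not depend on $n$.
\begin{enumerate}
\item $s\in C^2[0,1]$, and $|s'|+|s''|>0$ everywhere.
\item $S\ge2$ and $1=q_1>q_2>\dots>q_S=q>0$.
\item The errors are independent with a common density $f\in\cF_\beta$. Here $0\le\beta\le1$,
$L\ge2$, and $\cF_\beta$ consists of the densities with
\[
\int xf(x)\,dx=0,\qquad f(x)\le Le^{-|x|/L},\qquad |f(x)-f(x')|\le L|x-x'|^\beta .
\]
\end{enumerate}
\end{assumption}

Item~1 covers a ramp, an exponential decay of known rate and a sinusoid of known frequency and
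phase. Item~2 covers the bases of \citet{Za} with shape parameter $\rho<1/2$ and positive
exponents. At $\beta=0$ the H\"older condition adds nothing to boundedness.

Split the indices by their residue modulo $3$ into folds $I_1,I_2,I_3$. Since $s$ is Lipschitz and
not constant,
\begin{equation}\label{eq:design}
\max_i|x_i|\le C,\qquad \sum_{i\in I_k}x_i=O(1),\qquad \sum_{i\in I_k}x_i^2=n/3+O(1).
\end{equation}
Appendix~\ref{app:design} shows that
\begin{equation}\label{eq:pairs}
\#\{(i,j):|x_i-x_j|\le u\}\le Cn^2u\log n\qquad(u\ge1/n).
\end{equation}
The laws in $\cF_0$ form a weakly compact set on which $\Fm$ is continuous. Each $\Fm$ is positive
definite, because a nontrivial combination of $1,\varphi_1,\dots,\varphi_S$ has finitely many
zeros. Also $\bb$ is bounded and $b_1=1$. Hence $\kap$ and the eigenvalues of $\Fm$ are bounded
above and away from zero on $\cF_0$.

\subsection{Conventions}

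Constants $c,C>0$ do not depend on $n$ or $f$. We write $a\lesssim b$ if $a\le(\log n)^Cb$ for all
large $n$. An event is \emph{overwhelming} if its complement has probability $O(n^{-k})$ for every
$k$, uniformly in $f$. We write $X=\tO(b)$ if $|X|\lesssim b$ on an overwhelming event. All random
variables below have moments bounded by powers of $n$. Complements of overwhelming events therefore
contribute $O(n^{-k})$ to expectations, and we omit these terms. Throughout,
\begin{equation}\label{eq:scales}
\sigma=n^{-1/2},\quad h=\sigma\log^2n,\quad H=\sigma\log^3n,\quad
\Omega=\sigma^{\min(q+\beta,1)},\quad e_\beta=\Omega^2+\sigma^{1+2q}.
\end{equation}
In particular $e_1=\sigma^2+\sigma^{1+2q}\le e_\beta$. For a kernel $K$ we write
$K_w=w^{-1}K(\cdot/w)$.

\section{The oracle and feasible excess variances}

The excess of an estimator $\hat A$ at a density $f$ is
\[
\mathcal X_n(\hat A,f)=\sup_{A_0,A}\,n\,\E(\hat A-A)^2-\frac1{\kap(f)} .
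\]
With infima taken over all estimators, define
\[
\Ror=\sup_{f\in\cF_\beta}\inf_{\hat A}\mathcal X_n(\hat A,f),
\qquad
\Rfe=\inf_{\hat A}\sup_{f\in\cF_\beta}\mathcal X_n(\hat A,f).
\]
In $\Ror$ the estimator may use the whole density, and hence all of its moments. Clearly
$\Ror\le\Rfe$. Both proofs use the following form of the rate.

\begin{lemma}\label{lem:rate}
The number $r=n^{-\gamma}$ satisfies
\begin{equation}\label{eq:rate}
r=\max_{1/n\le w\le\sigma}\
\min\bigl\{w^{q+\beta},\ n^{-1/2}w^{q-1/2},\ n^{-1}w^{-4(1-q)/3}\bigr\}.
\end{equation}
Moreover $r\ge n^{-(q+\beta)}$, $r\ge\sigma^{1+q}$ and $e_\beta\le2r$. If $\beta>0$, then
$e_\beta=O(n^{-c}r)$.
\end{lemma}

\begin{proof}
With $w=n^{-t}$, we must minimize over $t\in[1/2,1]$ the largest of the three lines
\[
t(q+\beta),\qquad \tfrac12+t(q-\tfrac12),\qquad 1-\tfrac43t(1-q).
\]
In the four cases of~\eqref{eq:gamma} take $t=1/(1+2\beta)$, $3/(5-2q)$, $3/(4-q+3\beta)$ and
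$1/2$, respectively. Substitution shows that the largest value is $\gamma$. In the first three
cases it is taken by both a nondecreasing and a nonincreasing line. In the last case it is taken
by an increasing line at the left endpoint. So these points are minimizers.

Evaluation at $t=1$ and $t=1/2$ gives $\gamma\le q+\beta$ and $\gamma\le(1+q)/2$.
By~\eqref{eq:gamma} the first inequality is strict for $\beta>0$. Since
$(1+q)/2<\min(1,q+1/2)$, the claims about $e_\beta$ follow.
\end{proof}

\section{The feasible scheme}\label{sec:scheme}

Fix an even real Schwartz function $K$ whose Fourier transform $\widehat K$ equals one on $[-1,1]$
and vanishes outside $[-2,2]$. Put $\Lambda=K_{1/2}-K$, so that $\widehat\Lambda$ is supported in
$1\le|\xi|\le4$. Let $\tau=c_0\sigma$, where the constant $c_0\in(0,1)$ is chosen in the proof of
Theorem~\ref{thm:main}. Let $\cW$ be the set of scales $2^{-l}\tau\ge1/n$, $l=0,1,\dots$. Fix an
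interval on which $|s'|\ge c$, and let $I_*$ index the nodes in it.

\subsection{A deconvolved refinement step}

Let $K^v$ have Fourier transform $\widehat K(\xi)e^{v\xi^2/2}$, and put
$\bphi^v=\bphi*K^v_\tau$. Then
\begin{equation}\label{eq:deconv}
\E\,\bphi^v(x-G)=\bphi^0(x)\qquad\text{for }G\sim N(0,\tau^2v).
\end{equation}
For each cyclic permutation $(I,I',I'')$ of the folds, do the following.
\begin{enumerate}
\item Fit~\eqref{eq:model} on $I$ by least squares. From these residuals compute the sample
covariance $\hat\Fm$ of $\bphi^0$ and the sample mean $\hat\bb$ of $(\bphi^0)'$. Put
\[
\hat\bom=\hat\Fm^{-1}\hat\bb\big/\bigl(\hat\bb^\top\hat\Fm^{-1}\hat\bb\bigr),
\qquad \hat c_2=\min(\hat F_{11},4L^4).
\]
Replace $\hat\bom$ by zero if it is undefined or its norm exceeds $n$. Note that $c_2\le4L^4$.
\item Fit~\eqref{eq:model} on $I'$ by least squares, with slope $\tilde A$. The residuals of this
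fit are $\hat\veps_i=\veps_i-\delta_i$, where $\delta_i=\sum_{l\in I'}p_{il}\veps_l$ with known
$p_{il}=O(1/n)$. Put $\hat v_i=\hat c_2\tau^{-2}\sum_lp_{il}^2$. These numbers are bounded.
\item Compute
\[
\tilde A+\sigma\sum_{i\in I''}\xi_i\,\hat\bom^\top\bphi^{\hat v_i}(\hat\veps_i),
\qquad
\xi_i=\frac{\sqrt n\,(x_i-\bar x_{I''})}{\sum_{l\in I''}(x_l-\bar x_{I''})^2}.
\]
\end{enumerate}
Let $T$ be the mean of the three results. It is equivariant: adding $a_0+ax_i$ to every $y_i$ adds
$a$ to $T$. By Bernstein's inequality, $|\tilde A-A|\le h$ and $\max_i|\delta_i|\le h$ for the fits
on all three folds, on an overwhelming event.

\subsection{A correction from neighboring observations}

In the remaining two steps $\tilde A$ and $\hat\veps_i$ come from the fit on $I_1$. Put
\[
\chi(t)=(1+|t|/H)^{-2},\qquad \langle g_1,g_2\rangle_\chi=\int\chi\,g_1g_2 ,
\]
with norm $\|\cdot\|_\chi$. For $w\in\cW$ let $m=\lceil n^{3/2}w/\log^3n\rceil$. Cut $I_2\cap I_*$
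into $N\asymp n/m$ disjoint triples $(\cB_-,\cB_0,\cB_+)$ of consecutive blocks of $m$ indices,
ignoring any remainder. Define
\begin{equation}\label{eq:V}
\hat G_\cB(t)=\frac1m\sum_{i\in\cB}\Lambda_w(t-\hat\veps_i),
\qquad
V_w=\frac{n^2w^3}{N}\sum_{\text{triples}}
\frac{\langle\hat G_{\cB_0}',\,\hat G_{\cB_+}-\hat G_{\cB_-}\rangle_\chi}
{\bar x_{\cB_+}-\bar x_{\cB_-}} .
\end{equation}
The statistic $V_w$ measures how a pattern of width $w$ in the residuals drifts along the design.
Such a drift reveals an error in the fitted slope. The corrected estimate is
\[
T^*=T-\sigma\sqrt r\sum_{w\in\cW}V_w .
\]

\subsection{Projection on a confidence interval}

For $w\in\cW$ put $D_w=(nw)^{-1/2}\log^2n$ and
\[
\hat M_w(A')=\sup_{A_0'\in\R}\Bigl|\frac1{|I_*|}\sum_{i\in I_*}\Lambda_w(y_i-A_0'-A'x_i)\Bigr| .
\]
Let $\mathcal C$ be the closed convex hull of the points $A'$ with $|A'-\tilde A|\le h$ and
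\begin{equation}\label{eq:test}
\hat M_w(A')\ge\sup_{|A''-\tilde A|\le h}\hat M_w(A'')-2D_w\qquad\text{for all }w\in\cW .
\end{equation}
The final estimate $\hat A_*$ is the point of $\mathcal C$ nearest to $T^*$, or $\tilde A$ if
$\mathcal C$ is empty.

\section{Main result}

\subsection{Risk of the refinement step}

Define
\[
\bb_\tau=\E(\bphi^0)'(\veps),\quad \kap_\tau=\bb_\tau^\top\Fm^{-1}\bb_\tau,\quad
\bom=\Fm^{-1}\bb_\tau/\kap_\tau,\quad \psi=\bom^\top\bz,\quad
U=\sigma\sum_{i=1}^nx_i\psi(\veps_i).
\]
The vector $\bb_\tau$ is bounded and its first coordinate is one. Thus $c\le\kap_\tau\le C$ and
\begin{equation}\label{eq:ident}
\bom^\top\bb_\tau=1,\qquad \E U^2=\Cov[\psi(\veps),\veps]=1/\kap_\tau .
\end{equation}
The next five lemmas hold under Assumption~\ref{ass} and are proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:step}
Let $Z=\sqrt n\,(T-A)$. Uniformly in $f\in\cF_\beta$,
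\[
Z=U+\tO(\sqrt{e_\beta}),\qquad |\E Z^2-1/\kap_\tau|\lesssim e_\beta .
\]
\end{lemma}

The second bound is of order $e_\beta$, rather than $\sqrt{e_\beta}$, because the remainder is
almost uncorrelated with $U$. This is the purpose of the deconvolution.

\subsection{Separating the scales}

The difference between $\kap$ and $\kap_\tau$ comes from features of $f$ narrower than $\tau$. For
$w\le\tau$ put
\[
\bb^{(w)}=\int(\bphi'*\Lambda_w)f,\qquad G_w=f*\Lambda_w,\qquad M_w=\|G_w\|_\infty,\qquad
\cE_w=n^{3/2}w^3\|G_w'\|_\chi^2 .
\]

\begin{lemma}\label{lem:pieces}
We have $\bb-\bb_\tau=\sum_{l\ge0}\bb^{(2^{-l}\tau)}$ and
\[
\|\bb^{(w)}\|\le C\min\bigl\{w^{q+\beta},\ w^qM_w,\ n^{-3/4}w^{q-1}\cE_w^{1/2}\bigr\}.
\]
\end{lemma}

\begin{lemma}[Weak features]\label{lem:pair}
Uniformly in $f\in\cF_\beta$ and in $w\in\cW$ with $M_w\le8D_w$,
\[
\E V_w^2\lesssim1,\qquad \E[ZV_w]\ge c\,\cE_w-(\log n)^C\sqrt{e_\beta}.
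\]
\end{lemma}

\begin{lemma}[Strong features]\label{lem:scan}
On an overwhelming event $A\in\mathcal C$. If $M_w>8D_w$ for some $w\in\cW$, then on the same event
$\mathcal C\subset[A-C_1\tau,A+C_1\tau]$. The constant $C_1$ does not depend on $c_0$.
\end{lemma}

\subsection{The least favorable noise}

Let $f_0(x)\propto\exp(-|x|^{1+q})$. Its score $-f_0'/f_0=(1+q)\varphi_S$ lies in the span of the
basis. Integration by parts gives $\bb=\Fm\bm h_0$ with $\bm h_0=(0,\dots,0,1+q)^\top$. Hence
$\kap_0=\kap(f_0)$ is the Fisher information of $f_0$.

Given an integer $M\ge1$, choose an even $g\in C^\infty$, supported in $[-1,1]$, with
\[
\int x^kg(x)\,dx=0\quad(0\le k\le M),\qquad \int|x|^{q-1}g(x)\,dx=1 .
\]
It exists because $|x|^{q-1}$ is not a polynomial. For a height $a\to0$ and a width $w$, put
\begin{equation}\label{eq:f1}
f_1(x)=f_0(x)+a\,g(x/w),\qquad u=w/\sigma,\qquad \lambda=na^2w,\qquad \Gamma=aw^q .
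\end{equation}
For large $n$ the function $f_1$ is a symmetric density.

We compare $f_0$ and $f_1$ after a random displacement of the parameter. Let
$\bze=(\zeta_1,\zeta_2)^\top$ be independent of the errors, with a fixed smooth, even and compactly
supported density. Put $\bd_i=(1,x_i)^\top$. Let $Q_k$ be the joint density of
$(\veps_i+\sigma\bd_i^\top\bze)_{i\le n}$ under $f_k$, and let
$\Hel^2=\int(\sqrt{Q_1}-\sqrt{Q_0})^2$.

\begin{lemma}\label{lem:hell}
If $n^{-3/2}\le w\le\sigma$ and $\lambda\le1$, then, with constants depending on $g$,
\[
\Hel^2\lesssim\lambda^2u^2+u^M+\Gamma u^{1-q}+\lambda\sigma^{1+q}+e_1 .
\]
\end{lemma}

Without the displacement the squared distance would be of order $\lambda$. The displacement
averages out the contribution of single observations. The term $\lambda^2u^2=n^3a^4w^4$ is the
contribution of pairs.

\subsection{The minimax theorem}

\begin{theorem}\label{thm:main}
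Under Assumption~\ref{ass} there is a constant $C$ such that, for every $\eta>0$ and all
sufficiently large $n$,
\[
n^{-\gamma-\eta}\ \le\ \Ror\ \le\ \Rfe\ \le\
\sup_{f\in\cF_\beta}\mathcal X_n(\hat A_*,f)\ \le\ n^{-\gamma}(\log n)^C ,
\]
with $\gamma$ given by~\eqref{eq:gamma}.
\end{theorem}

\begin{proof}[Proof of the upper bound]
Choose $c_0$ so that $2C_1^2c_0^2\le\inf_{\cF_0}1/\kap$. If $M_w>8D_w$ for some $w\in\cW$, then
Lemma~\ref{lem:scan} gives $n\E(\hat A_*-A)^2\le C_1^2c_0^2+o(1)$, and the excess is negative.

Suppose that $M_w\le8D_w$ for all $w\in\cW$. Projection on an interval that contains $A$ does not
increase the error. Since $|\cW|\le C\log n$ and $e_\beta\le2r$, Lemmas~\ref{lem:step}
and~\ref{lem:pair} give
\[
n\E(\hat A_*-A)^2\le\E\Bigl(Z-\sqrt r\sum_{w\in\cW}V_w\Bigr)^2
\le\frac1{\kap_\tau}-c\sqrt r\sum_{w\in\cW}\cE_w+\tO(r).
\]
Next, $|1/\kap_\tau-1/\kap|\le C\|\bb-\bb_\tau\|$. By Lemma~\ref{lem:pieces}, the scales below
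$1/n$ contribute at most $Cn^{-(q+\beta)}\le Cr$. Therefore
\[
\mathcal X_n(\hat A_*,f)\le\sum_{w\in\cW}\bigl(C\|\bb^{(w)}\|-c\sqrt r\,\cE_w\bigr)+\tO(r).
\]
For each $w\in\cW$, one of the three quantities in~\eqref{eq:rate} is at most $r$. We apply the
corresponding bound of Lemma~\ref{lem:pieces}.
\begin{itemize}
\item If $w^{q+\beta}\le r$, the summand is at most $Cr$.
\item If $n^{-1/2}w^{q-1/2}\le r$, it is at most $Cw^qD_w\lesssim r$.
\item If $n^{-1}w^{-4(1-q)/3}\le r$, it is at most
$Cr^{3/4}\cE_w^{1/2}-cr^{1/2}\cE_w\le C'r$.
\end{itemize}
Summing over $\cW$ proves the bound.
\end{proof}

\begin{proof}[Proof of the lower bound]
We may assume $\beta>0$, because $\cF_\beta\subset\cF_0$ and $\gamma$ is continuous in $\beta$. Let
$w_0$ attain the maximum in~\eqref{eq:rate}. For a small $\eta>0$ take $M\ge1/\eta$ and
\[
w=n^{-\eta}w_0,\qquad a=n^{-2\eta}rw_0^{-q},\qquad\text{so that }\ \Gamma=n^{-(2+q)\eta}r .
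\]
Each of the three quantities in~\eqref{eq:rate} is at least $r$ at $w_0$, and $w_0\le\sigma$. This
gives
\begin{equation}\label{eq:choice}
a\le n^{-\eta}w^\beta,\qquad \lambda\le n^{-5\eta},\qquad
\lambda^2u^2\le n^{-12\eta}r,\qquad u\le n^{-\eta}.
\end{equation}
Call a quantity \emph{negligible} if it is $O(n^{-c}\Gamma)$ for some $c>0$. For small $\eta$,
Lemma~\ref{lem:rate} shows that $e_\beta$ is negligible. So are $\Gamma u^{1-q}$, $\lambda^2u^2$,
$u^M\le1/n$ and $\lambda\sigma^{1+q}\le n^{-5\eta}r$. By Lemma~\ref{lem:hell}, $\Hel^2$ is
negligible.

Since $f_0(0)<0.6$, we have $f_0(x)\le1.7e^{-|x|}$ and $|f_0(x)-f_0(x')|\le1.2|x-x'|^\beta$. The
supremum and the H\"older seminorm of the perturbation tend to zero by~\eqref{eq:choice}. Thus
$f_0,f_1\in\cF_\beta$ for large $n$. A subscript $k$ below refers to $f_k$.

\emph{Step 1: the benchmark falls, but the risk of $T$ does not.}
Passing from $f_0$ to $f_1$ raises $b_S$ by $q\Gamma$. It changes $\Fm$ by $O(aw^{1+2q})$, since
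$\E\bphi=\bm0$ under both laws. Insert $\bm h_0$ in
$\kap=\max_{\bm h}(2\bm h^\top\bb-\bm h^\top\Fm\bm h)$. This gives
$\kap(f_1)\ge\kap_0+c\Gamma$, and hence
\begin{equation}\label{eq:drop}
1/\kap(f_1)\le1/\kap_0-c\Gamma .
\end{equation}
Because $|f_0(x)-f_0(0)|\le C|x|^{1+q}$, formula~\eqref{eq:theta} gives
$\|\bb^{(w')}\|\le C(w')^{1+2q}$ at $f_0$, for every scale $w'$. Hence
$\kap_\tau(f_0)=\kap_0+O(\sigma^{1+2q})$. By~\eqref{eq:der},
$\|(\bphi^0)'\|_\infty\le C\sigma^{q-1}$, so
\[
\kap_\tau(f_1)-\kap_\tau(f_0)=O(aw\sigma^{q-1})=O(\Gamma u^{1-q}).
\]
Lemma~\ref{lem:step} now shows that $\E_kZ^2-1/\kap_0$ is negligible for $k=0,1$.

\emph{Step 2: reduction to a conditional expectation.}
We use the Hunt--Stein theorem for the translation group \citep{GS,Kiefer}. In a linear model with
known error density and squared error loss, if some equivariant estimator has finite risk, then the
minimax risk equals the smallest risk of an equivariant estimator.

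Let $\mathcal I$ be the $\sigma$-field generated by the full-sample least-squares residuals. The
equivariant estimators are the sums of $T$ and an $\mathcal I$-measurable function. The normalized
minimax risk under $f_k$ is therefore
\begin{equation}\label{eq:pitman}
\E_kZ^2-\pi_k^2,\qquad \pi_k^2=\E_k\bigl[(\E_k[Z\mid\mathcal I])^2\bigr].
\end{equation}
An equivariant estimator has constant bias and variance. Under $f_0$, the Cram\'er--Rao inequality
thus bounds~\eqref{eq:pitman} below by $1/\kap_0$. By Step~1, $\pi_0^2$ is negligible.

\emph{Step 3: transfer to $f_1$.}
Under $Q_k$ the statistic $\sqrt n\,T$ equals $Z+\zeta_2$, and the residuals do not depend on
$\bze$. So its conditional expectation given $\mathcal I$ still has $L^2$ norm $\pi_k$. The
statistic is $\tO(1)$ under both laws. Let $\bar Z$ be its truncation to $[-\ell,\ell]$, where
$\ell$ is a sufficiently large power of $\log n$. The corresponding norms $\bar\pi_k$ differ from
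$\pi_k$ by less than any power of $n^{-1}$.

Put $W=\E_{Q_1}[\bar Z\mid\mathcal I]$, so that $|W|\le\ell$, and write $\|\cdot\|_{(k)}$ for the
norm of $L^2(Q_k)$. The triangle inequality gives $\|W\|_{(0)}\le\|W\|_{(1)}+\ell\Hel$. Factoring
$Q_1-Q_0$ as a difference of squares and applying the Cauchy--Schwarz inequality, we obtain
\begin{align*}
\|W\|_{(1)}^2=\E_{Q_1}[W\bar Z]
&\le\E_{Q_0}[W\bar Z]+\ell\Hel\bigl(\|W\|_{(0)}+\|W\|_{(1)}\bigr)\\
&\le\bigl(\|W\|_{(1)}+\ell\Hel\bigr)\bigl(\bar\pi_0+2\ell\Hel\bigr).
\end{align*}
It follows that $\bar\pi_1=\|W\|_{(1)}\le\bar\pi_0+3\ell\Hel$, so $\pi_1^2$ is negligible.

By~\eqref{eq:pitman}, the normalized minimax risk under $f_1$ is $1/\kap_0$ up to a negligible
term. With~\eqref{eq:drop} this gives $\Ror\ge c\Gamma\ge cn^{-\gamma-3\eta}$. Since $\eta$ can be
arbitrarily small, the bound follows.
\end{proof}

\subsection{Consequences}

An excess of order $r$ corresponds to the loss of order $nr$ observations. The minimax loss is
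therefore $n^{1-\gamma+o(1)}$ observations, and $1-\gamma\ge(1-q)/2$ for all $\beta\in[0,1]$.

\begin{corollary}[When one refinement step suffices]\label{cor:step}
Under Assumption~\ref{ass},
\[
\sup_{f\in\cF_\beta}\mathcal X_n(T,f)=n^{-(q+\beta)/2+o(1)} .
\]
Thus $T$ alone attains the minimax exponent if and only if $\beta\ge(2+q)/3$.
\end{corollary}

\begin{proof}
We have $e_\beta=O(n^{-c}\sigma^{q+\beta})$, and $\|\bb-\bb_\tau\|\le C\sigma^{q+\beta}$ by
Lemma~\ref{lem:pieces}. Lemma~\ref{lem:step} gives the upper bound. For the lower bound take
$w=n^{-\eta}\sigma$ and $a=n^{-\eta}w^\beta$ in~\eqref{eq:f1}. Step~1 above uses only that
$a\le n^{-\eta}w^\beta$, $u\le n^{-\eta}$ and $e_\beta$ is negligible. For small $\eta$ it gives
$\mathcal X_n(T,f_1)\ge c\Gamma\ge cn^{-3\eta}\sigma^{q+\beta}$.
\end{proof}

Table~\ref{tab} evaluates both exponents for three bases from the family in \citet{Za}.

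\begin{table}[ht]
\caption{The minimax exponent $\gamma$, with the exponent of $T$ in parentheses. The entries are
values of the formulas, not simulation results}\label{tab}
\centering
\begin{tabular}{lcccc}
\toprule
Basis & $q$ & $\beta=0$ & $\beta=1/2$ & $\beta=1$\\
\midrule
$S=3$, $\rho=0$   & $0.333$ & $0.333\ (0.167)$ & $0.484\ (0.417)$ & $0.667\ (0.667)$\\
$S=3$, $\rho=0.3$ & $0.573$ & $0.557\ (0.287)$ & $0.654\ (0.537)$ & $0.787\ (0.787)$\\
$S=2$, $\rho=0.3$ & $0.740$ & $0.705\ (0.370)$ & $0.782\ (0.620)$ & $0.870\ (0.870)$\\
\bottomrule
\end{tabular}
\end{table}

\begin{corollary}[Several amplitudes]\label{cor:multi}
Let $y_i=A_0+\bm\vartheta^\top\bm s(i/n)+\veps_i$ with unrestricted parameters. Suppose that the
components of $\bm s\in C^2[0,1]$ and the constant are linearly independent. Let $\bm\Sigma_n$ be
the covariance matrix of $\bm s$ over the nodes, with limit $\bm\Sigma$. Let $\bm a$ be a vector
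for which Assumption~\ref{ass} holds with $s=\bm a^\top\bm\Sigma^{-1}\bm s$. Then the lower bound
of Theorem~\ref{thm:main} holds for estimating $\bm a^\top\bm\vartheta$, with the benchmark
$\bm a^\top\bm\Sigma_n^{-1}\bm a/\kap(f)$.
\end{corollary}

\begin{proof}
Put $v_n^2=\bm a^\top\bm\Sigma_n^{-1}\bm a$ and restrict the parameter to
$\bm\vartheta=A\bm\Sigma_n^{-1}\bm a/v_n$. This is model~\eqref{eq:model}, with
$\bm a^\top\bm\vartheta=v_nA$. Its signal converges in $C^2$ to a nonzero multiple of $s$. Hence
\eqref{eq:design} and~\eqref{eq:pairs} hold with constants independent of $n$. The lower bound uses
no other property of the design.
\end{proof}

\section{Scope and limits}

Theorem~\ref{thm:main} determines the exponent and leaves a factor $n^{o(1)}$ between the bounds.
It is a worst-case statement. The density $f_1$ depends on $n$ and converges uniformly to $f_0$. At
a fixed density the excess may be much smaller, or negative. The theorem therefore does not explain
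the particular simulated values in \citet{Za}, and it does not exclude useful corrections for those
fixed laws.

The estimator $\hat A_*$ uses $L$ and $\beta$. It is designed to prove the upper bound; its
constants have not been optimized, and we have not simulated it. Nonlinear parameters such as
frequency, models without a constant term, exponents above one, heavier tails and smoothness
$\beta>1$ are not covered. For several amplitudes only the lower bound is proved.

\section{Discussion}

The three quantities in~\eqref{eq:rate} are three limits on a feature of width $w$ that lowers the
benchmark without helping the statistician. The feature must belong to the H\"older class. It must
be too weak to be found by a search over the parameter. Its effect on $\kap$ must also exceed what
can be recovered from pairs of neighboring observations. The third limit produces the exponents
$(1+2q)/(5-2q)$ and $3(q+\beta)/(4-q+3\beta)$.

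Exact moments do not remove the worst-case loss, since the lower bound allows the density to be
known. The threshold $q=1/2$ appears as a change of regime for rough densities. In these classes it
does not separate bounded from unbounded loss of observations.

\section{Conclusions}

For the amplitude model and the H\"older classes of Assumption~\ref{ass}, the minimax excess over
the oracle variance of a fractional-power basis is $n^{-\gamma(q,\beta)+o(1)}$. A feasible
estimator attains this exponent, and knowledge of the density does not improve it.

\appendix

\section{Proofs}\label{app}

\subsection{Close pairs of design points}\label{app:design}

\begin{proof}[Proof of~\eqref{eq:pairs}]
Cut $[0,1]$ into finitely many intervals on each of which $s'$ keeps its sign and either
$|s'|\ge c$ or $|s''|\ge c$. On each interval $|s'|$ is comparable to a nonnegative affine
function, so $|s(t)-s(t')|\ge c|s'(t)||t-t'|$. Node $i$ thus has at most
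$1+Cn\min\{1,u/|s'(i/n)|\}$ partners in its own interval. These numbers sum to at most
$C(n+n^2u\log n)$.

To count pairs from two different intervals, sort the $x_i$ into bins of length $u$. A close pair
lies in the same or in adjacent bins. By the Cauchy--Schwarz inequality, the number of such pairs
is at most three times the geometric mean of the two within-interval counts.
\end{proof}

\subsection{Risk of the refinement step}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
\emph{Bounds on the smoothed basis.}
For bounded $v$ the kernels $K^v$ are even, have integral one and form a bounded set of Schwartz
functions. Thus $\varphi_1^v=\varphi_1$, and for $j\ge2$ and $0\le k\le4$,
\begin{equation}\label{eq:der}
|\partial^k\varphi_j^v(x)|\le C(\tau+|x|)^{q_j-k},\qquad
|\varphi_j^v(x)-\varphi_j(x)|\le C\tau^2(\tau+|x|)^{q_j-2}.
\end{equation}
Indeed, homogeneity reduces these bounds to $\tau=1$, where they are clear for $|x|\le1$. For
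$|x|>1$, split the convolution at distance $|x|/2$. Use Taylor's formula on the near part and the
rapid decay of the kernel on the far part.

For $|t|\le h$ it follows that
\begin{equation}\label{eq:shift}
\|\bphi^v(x-t)-\bphi(x)\|+\sigma\|\partial\bphi^v(x-t)\|
\lesssim\sigma+\sigma(\sigma+|x|)^{q-1}.
\end{equation}
The right side is at most $2\sigma^q$, and its mean square under $f$ is $\lesssim e_1$.

The functions $\partial^k\bphi^v$, $k\ge2$, and $\bphi^v-\bphi$ have integral zero. Let $p$ be
bounded and H\"older of order $\alpha\in[0,1]$ within distance one of $t$ and of $0$. Subtracting
$p(t)$ or $p(0)$ from $p$ and using~\eqref{eq:der}, we get, for $k=2,3,4$,
\begin{equation}\label{eq:holder}
\sigma^k\Bigl\|\int\partial^k\bphi^v(x-t)\,p(x)\,dx\Bigr\|
+\Bigl\|\int(\bphi^v-\bphi)\,p\Bigr\|\lesssim\sigma^{1+\min(q+\alpha,1)} .
\end{equation}
Put $\bmu^v(t)=\E\bphi^v(\veps-t)$. Taking $p=f$, and noting that
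$\partial_v\bmu^v=-\frac12\tau^2\partial^2\bmu^v$, we obtain
\begin{equation}\label{eq:mu}
\|\partial^k\bmu^v\|_\infty\lesssim\sigma^{1-k}\Omega\quad(k=2,3,4),\qquad
\|\partial_v\bmu^v\|_\infty\lesssim\sigma\Omega .
\end{equation}
We have $(\bmu^0)'(0)=-\bb_\tau$. Hence, for $|t|\le h$,
\begin{equation}\label{eq:lin}
\|\bmu^v(t)-\bmu^0(0)+\bb_\tau t\|\lesssim\sigma\Omega,\qquad
\|(\bmu^0)'(t)+\bb_\tau\|\lesssim\Omega .
\end{equation}
We shall use repeatedly that $\sigma\Omega\le\Omega^2\le e_\beta$.

\emph{The weights.}
First replace the residuals on $I$ by $\veps_i-t_i$, for a fixed affine function $t_i$ of $x_i$
bounded by $h$. By~\eqref{eq:lin}, the mean of $\hat\bb$ is $\bb_\tau+\tO(\Omega)$.
By~\eqref{eq:shift} and Bernstein's inequality, its fluctuation is $\tO(\sqrt{e_1})$. The averages
that form $\hat\Fm$ have bias $\tO(\sqrt{e_1})$, by~\eqref{eq:shift} and the Cauchy--Schwarz
inequality. Their fluctuation is $\tO(\sigma)$, by Bernstein's inequality after truncation at
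$|\veps_i|\le\log^2n$.

On this event all the averages have Lipschitz constant at most $n^2$ in the two coefficients of the
shift. A union bound over a grid of mesh $n^{-5}$ makes the estimates uniform, so they apply to the
actual residuals. Therefore
\[
\hat\bom-\bom=\tO(\sqrt{e_\beta}).
\]
The mean squared residual is $c_2+\tO(\sigma)$. So $\hat v_i-v_i=\tO(\sigma)$ uniformly in $i$,
where $v_i=\tau^{-2}\Var\delta_i$.

\emph{Expansion.}
Fix a permutation $(I,I',I'')$ and put $\Delta=\tilde A-A$. With sums over $I''$, we have
$\sum\xi_i=0$, $\sum\xi_ix_i=\sqrt n$ and $\sum\xi_i\delta_i=\sqrt n\,\Delta$.
By~\eqref{eq:design}, $\xi_i=3\sigma x_i+O(\sigma^3)$. Define
\begin{align*}
\bm S&=\sum\xi_i\bz(\veps_i),\qquad \bm Y=\bm S-\bb_\tau\sqrt n\,\Delta,\\
\bm R_1&=\sum\xi_i\bigl[\bphi^{\hat v_i}(\veps_i-\delta_i)-\bmu^{\hat v_i}(\delta_i)
-\bz(\veps_i)\bigr],\\
\bm R_2&=\sum\xi_i\bigl[\bmu^{\hat v_i}(\delta_i)-\bmu^0(0)+\bb_\tau\delta_i\bigr].
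\end{align*}
Then $\bm Y=\tO(1)$, and $\bm R_2=\tO(\Omega)$ by~\eqref{eq:lin}. Given the errors on $I\cup I'$,
the terms of $\bm R_1$ are independent and centered. So $\bm R_1=\tO(\sqrt{e_1})$
by~\eqref{eq:shift} and Bernstein's inequality. The normalized error for this permutation is
\begin{equation}\label{eq:expand}
\sqrt n\,\Delta+\hat\bom^\top(\bm Y+\bm R_1+\bm R_2)
=\bom^\top\bm S+(\hat\bom-\bom)^\top\bm Y+\bom^\top\bm R_1+\bom^\top\bm R_2+\tO(e_\beta).
\end{equation}
The mean of the three terms $\bom^\top\bm S$ is $U+\tO(\sigma^2)$. This proves the first claim.

For the second claim, it suffices to show that the product of $U$ with each of the next three terms
in~\eqref{eq:expand} has expectation $\tO(e_\beta)$. Split $U=U_I+U_{I'}+U_{I''}$ by folds.

\emph{The term $(\hat\bom-\bom)^\top\bm Y$.}
The vector $\bm Y$ is centered, and $(\bm Y,U_{I'},U_{I''})$ is independent of $(\hat\bom,U_I)$.
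By~\eqref{eq:ident},
\[
\E[(U_{I'}+U_{I''})\bm Y]=\Fm\bom-\bb_\tau/\kap_\tau=\bm0 .
\]
The expectation is therefore exactly zero.

\emph{The term $\bom^\top\bm R_1$.}
Only $U_{I''}$ contributes. The expectation equals
$\sigma\sum x_i\xi_i\,\E\nu^{\hat v_i}(\delta_i)$, where
\[
\nu^v(t)=\int\bom^\top[\bphi^v(x-t)-\bphi(x)]\,\psi(x)f(x)\,dx .
\]
The function $\psi f$ is bounded and H\"older of order $\min(\beta,q)$ on $[-2,2]$.
By~\eqref{eq:holder}, for $|t|\le1$,
\[
|\nu^v(0)|+\sigma^2|(\nu^v)''(t)|\lesssim\sigma\Omega+\sigma^{1+2q}\le e_\beta .
\]
The variable $\delta_i$ is centered, independent of $\hat v_i$, and has variance $O(\sigma^2)$.
Taylor's formula gives $|\E\nu^{\hat v_i}(\delta_i)|\lesssim e_\beta$. Finally,
$\sigma\sum|x_i\xi_i|\le C$.

\emph{The term $\bom^\top\bm R_2$.}
By~\eqref{eq:mu}, replacing $\hat v_i$ by $v_i$ changes $\bm R_2$ by $\tO(\sigma\Omega)$. After this
replacement only $U_{I'}$ contributes. Put $\phi_i(t)=\bom^\top\bmu^{v_i}(t)+t$. Expansion in the
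single error $\veps_l$, $l\in I'$, gives
\[
\E[\psi(\veps_l)\phi_i(\delta_i)]
=p_{il}\,\kap_\tau^{-1}\,\E\phi_i'(\delta_i)+O\bigl(n^{-2}\|\phi_i''\|_\infty\bigr).
\]
For $G\sim N(0,\tau^2v_i)$, identity~\eqref{eq:deconv} gives
$\E\phi_i'(G)=1-\bom^\top\bb_\tau=0$. Replace the summands of $\delta_i$ one at a time by centered
normal variables of the same variance, as in Lindeberg's method. With~\eqref{eq:mu} this yields
\[
|\E\phi_i'(\delta_i)|\le Cn^{-2}\|\phi_i^{(4)}\|_\infty\lesssim\sigma\Omega .
\]
Hence $|\E[\psi(\veps_l)\phi_i(\delta_i)]|\lesssim\sigma^3\Omega$. Summing over $l$ and $i$, with
weights $\sigma x_l\xi_i=O(\sigma^2)$, gives $\tO(\sigma\Omega)$, as required.
\end{proof}

\subsection{The moment at one scale}

Let $\Phi$ be an even real Schwartz function whose Fourier transform is one on $1\le|\xi|\le4$ and
is supported in $1/2\le|\xi|\le8$. Then $G_w=G_w*\Phi_w$, and $\Phi$ has a Schwartz antiderivative.
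The weight satisfies
\begin{equation}\label{eq:weight}
\chi(t+t')\le(1+|t'|/H)^2\chi(t),\qquad\text{so}\qquad
\|p(\cdot+t')\|_\chi\le(1+|t'|/H)\|p\|_\chi .
\end{equation}
By Minkowski's inequality, for $w\le\tau$,
\begin{equation}\label{eq:bern}
\|G_w'\|_\infty\le CM_w/w,\qquad \|G_w''\|_\chi\le C\|G_w'\|_\chi/w ,
\end{equation}
and $G_w$ has an antiderivative bounded by $CwM_w$.

\begin{proof}[Proof of Lemma~\ref{lem:pieces}]
The series telescopes. Its limit follows from~\eqref{eq:der}, applied at each scale, and dominated
convergence. The first coordinate of $\bb^{(w)}$ is zero.

For $j\ge2$, the Fourier transform of $\varphi_j$ is smooth away from zero. So
$\Theta_j=\varphi_j'*\Lambda$ and $\Xi_j=\varphi_j*\Phi$ are Schwartz functions with integral zero.
Homogeneity and integration by parts give
\begin{equation}\label{eq:theta}
b_j^{(w)}=w^{q_j}\int\Theta_j(x)\,[f(wx)-f(0)]\,dx
=-w^{q_j}\int\Xi_j(t/w)\,G_w'(t)\,dt .
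\end{equation}
The first expression is $O(w^{q+\beta})$. The second is $O(w^qM_w)$ by~\eqref{eq:bern}. By the
Cauchy--Schwarz inequality it is also at most
$Cw^{q+1/2}\|G_w'\|_\chi=Cn^{-3/4}w^{q-1}\cE_w^{1/2}$ in absolute value.
\end{proof}

\subsection{Weak features}

\begin{proof}[Proof of Lemma~\ref{lem:pair}]
Write $G=G_w$ and $\Delta=\tilde A-A$. Since $\int\chi=2H$, \eqref{eq:bern} gives
$\cE_w\lesssim nwM_w^2\lesssim1$. Condition on the errors in $I_1$, on the overwhelming event where
$|\Delta|\le h$ and all $|\delta_i|\le h$. Within a triple,
\[
|\delta_i-\delta_j|\le Chm/n\le Cw/\log n,\qquad
|\bar x_{\cB_+}-\bar x_{\cB_-}|\asymp m/n .
\]

\emph{Conditional mean.}
The mean of $\Lambda_w(t-\hat\veps_i)$ is $G(t+\delta_i)$. So the mean of the inner product
in~\eqref{eq:V} is the average, over $l\in\cB_0$, $i\in\cB_+$ and $j\in\cB_-$, of
\[
\int_{\delta_j}^{\delta_i}\langle G'(\cdot+\delta_l),G'(\cdot+t)\rangle_\chi\,dt .
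\]
Here $|t-\delta_l|\le Cw/\log n$ and $|\delta_l|\le H/\log n$. By~\eqref{eq:weight}
and~\eqref{eq:bern}, the integrand is $\|G'\|_\chi^2(1+O(1/\log n))$. The differences
$\delta_i-\delta_j=\Delta(x_i-x_j)$ all have the same sign, because $s$ is monotone on the chosen
interval. Therefore
\begin{equation}\label{eq:Vmean}
\E[V_w\mid I_1]=\sqrt n\,\Delta\,\cE_w\bigl(1+O(1/\log n)\bigr).
\end{equation}

\emph{Conditional variance.}
The statistic $V_w$ is a sum of $2Nm^2$ terms $k(\hat\veps_l,\hat\veps_i)$ over distinct pairs,
with coefficients $O(n^2w^3/m^2)$, where
\[
k(x,x')=\int\chi(t)\,(\Lambda_w)'(t-x)\,\Lambda_w(t-x')\,dt .
\]
Young's inequality in $x'$ gives $\iint k^2\le CHw^{-3}$. The residuals are conditionally
independent, with densities bounded by $L$. The degenerate part of the Hoeffding decomposition thus
has variance at most
\[
CNm^2\,(n^2w^3/m^2)^2\,Hw^{-3}\le Cn^5w^3H/m^3\lesssim1 .
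\]

Up to an additive constant, the projection of $V_w$ on one observation is $\phi_i(\hat\veps_i)$,
where $\phi_i$ is a convolution multiplied by $O(n^2w^3/m)$. For $i\in\cB_\pm$ the convolution is
$\Lambda_w*(\chi p)$, with $p$ an average of shifts of $G'$, so that $\|p\|_\chi\le C\|G'\|_\chi$.
For $i\in\cB_0$ it is $(\Lambda_w)'*(\chi p)$, with $p$ an average of differences
$G(\cdot+\delta_j)-G(\cdot+\delta_{j'})$, so that $\|p\|_\chi\le Cw\|G'\|_\chi$. We have
$\|\chi p\|_2\le\|p\|_\chi$, $\|\chi p\|_1\le\sqrt{2H}\,\|p\|_\chi$ and
\[
(n^2w^3/m)\,\|G'\|_\chi\lesssim n^{-1/4}w^{1/2}\cE_w^{1/2}\le\sigma\cE_w^{1/2}.
\]
Young's inequality now bounds the Lebesgue norms:
\[
\|\phi_i\|_2\lesssim\sigma\cE_w^{1/2},\qquad \|\phi_i\|_1\lesssim\sigma^{3/2}\cE_w^{1/2}.
\]
The linear part thus has variance $\lesssim\cE_w$. Together with~\eqref{eq:Vmean}, this gives
$\E V_w^2\lesssim1$.

\emph{Correlation with the error.}
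By~\eqref{eq:ident}, $\E[U_{I_1}\sqrt n\,\Delta]=1/\kap_\tau$. Also
$\E|U_{I_1}\sqrt n\,\Delta|\le C$. So~\eqref{eq:Vmean} gives
$\E[U_{I_1}V_w]=\cE_w(1/\kap_\tau+o(1))$. Since $\psi f$ is bounded,
\[
|\E[U_{I_2}V_w\mid I_1]|\le C\sigma\sum_i\|\phi_i\|_1\lesssim(\sigma\cE_w)^{1/2}.
\]
The part $U_{I_3}$ is centered and independent of $V_w$. The inequality of arithmetic and geometric
means yields $\E[UV_w]\ge c\,\cE_w-\sigma(\log n)^C$. Finally, $\sigma\le\sqrt{e_\beta}$, and
$|\E[(Z-U)V_w]|\lesssim\sqrt{e_\beta}$ by Lemma~\ref{lem:step}.
\end{proof}

\subsection{Strong features}

\begin{proof}[Proof of Lemma~\ref{lem:scan}]
Put $t=A_0'-A_0$ and $d=A'-A$. The average in the definition of $\hat M_w$ has mean
\[
\Psi_w(t,d)=\frac1{|I_*|}\sum_{i\in I_*}G_w(t+dx_i).
\]
Its terms are bounded by $C/w$ and have variance at most $C/w$. Since $nw\ge1$, Bernstein's
inequality bounds the probability of a deviation above $D_w/2$ by $2\exp(-c\log^2n)$.

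Take a union bound over $\cW$ and a grid of mesh $n^{-5}$ in $|t|\le n$, $|d|\le2h$. The terms have
Lipschitz constant $O(n^2)$. For $|t|>n$, both the average and its mean are $O(n^{-2})$ when all
$|\veps_i|\le\log^2n$. So on an overwhelming event $|\tilde A-A|\le h$, and the deviation is at
most $D_w$ for all $w\in\cW$, $t\in\R$ and $|d|\le2h$.

We have $|\Psi_w|\le M_w=\sup_t|\Psi_w(t,0)|$. Hence $\hat M_w(A)\ge M_w-D_w$, while
$\hat M_w(A'')\le M_w+D_w$ for every competitor. Thus $A$ satisfies~\eqref{eq:test}.

Now let $M_w>8D_w$, and let $A'$ satisfy $|A'-\tilde A|\le h$ and~\eqref{eq:test}. Then
\[
\sup_t|\Psi_w(t,d)|\ge M_w-4D_w>M_w/2 .
\]
By~\eqref{eq:bern}, replacing the average $\Psi_w$ by an integral costs at most
$CM_w(|d|/(nw)+1/n)\le ChM_w$. Integrate by parts, using $|s'|\ge c$, $s\in C^2$ and the bounded
antiderivative of $G_w$. This gives
\[
|\Psi_w(t,d)|\le CM_w\,(w/|d|+h).
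\]
For large $n$ the two bounds force $|d|\le C_1w\le C_1\tau$, with $C_1$ independent of $c_0$.
\end{proof}

\subsection{Distance between the displaced laws}

\begin{proof}[Proof of Lemma~\ref{lem:hell}]
Let $\bze,\bze',\bze''$ be independent copies of the displacement. Write
$\alpha_i=\sigma\bd_i^\top\bze$, and similarly $\alpha_i'$ and $\alpha_i''$. All are $O(\sigma)$.
By Jensen's inequality,
\[
Q_0(y)\ge\prod_i\bar f_i(y_i),\qquad \bar f_i(x)=\exp\E\log f_0(x-\alpha_i'').
\]
Since $\Hel^2\le\int(Q_1-Q_0)^2/Q_0$, it follows that
\begin{equation}\label{eq:chi}
\Hel^2\le\E\Bigl[\prod_iJ_i^{11}-\prod_iJ_i^{10}-\prod_iJ_i^{01}+\prod_iJ_i^{00}\Bigr],
\qquad
J_i^{kl}=\int\frac{f_k(x-\alpha_i)f_l(x-\alpha_i')}{\bar f_i(x)}\,dx .
\end{equation}

\emph{The unperturbed product.}
For $|\alpha|\le C\sigma$ put $\ell_\alpha(x)=\log f_0(x-\alpha)-\log f_0(x)$. Then
\[
|\ell_\alpha(x)|\le C\sigma(1+|x|^q),\qquad
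|\ell_\alpha(x)-\alpha(1+q)\varphi_S(x)|\le C\sigma^2(\sigma+|x|)^{q-1}.
\]
The last bound has $L^2(f_0)$ norm $\lesssim\sigma\sqrt{e_1}$. Expanding the identity
$\int f_0e^{\ell_\alpha}=1$ to second order gives
\[
\int f_0\ell_\alpha=-\tfrac12\kap_0\alpha^2+\tO(\sigma^2\sqrt{e_1}).
\]
Apply the same expansion to
$J_i^{00}=\int f_0\exp(\ell_{\alpha_i}+\ell_{\alpha_i'}-\E\ell_{\alpha_i''})$. Since
$\E\alpha_i''=0$, we get
\[
J_i^{00}=1+\kap_0\alpha_i\alpha_i'+\tfrac12\kap_0\E(\alpha_i'')^2+\tO(\sigma^2\sqrt{e_1}).
\]
The matrix $n^{-1}\sum_i\bd_i\bd_i^\top$ is the identity. Hence, uniformly in $\bze$ and $\bze'$,
\begin{equation}\label{eq:Pi}
\Pi:=\prod_iJ_i^{00}=\Pi_0\bigl(1+\tO(\sqrt{e_1})\bigr),\qquad
\Pi_0=\exp\bigl(\kap_0\bze^\top\bze'+\tfrac12\kap_0\E\|\bze\|^2\bigr).
\end{equation}

\emph{The perturbation.}
The shifted perturbations are supported in $|x|\le C\sigma$. There $\bar f_i$ and all the shifted
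copies of $f_0$ equal $f_0(0)(1+O(\sigma^{1+q}))$. Since $\int g=0$, both $J_i^{10}$ and $J_i^{01}$
equal $J_i^{00}+O(aw\sigma^{1+q})$. In the same way,
\[
J_i^{11}=J_i^{00}+\frac{\lambda}{nf_0(0)}\,(g*g)\Bigl(\frac{\bd_i^\top(\bze-\bze')}u\Bigr)
+O\bigl(aw\sigma^{1+q}+\lambda\sigma^{1+q}/n\bigr).
\]
We have $naw\sigma^{1+q}=\Gamma u^{1-q}$, and every $J_i^{kl}$ is $1+O(1/n)$. Put
\[
X=\frac{\lambda}{nf_0(0)}\sum_i(g*g)\Bigl(\frac{\bd_i^\top(\bze-\bze')}u\Bigr),
\qquad
\varrho=\Gamma u^{1-q}+\lambda\sigma^{1+q}+n^{-1}.
\]
Then $|X|\le C$, and the bracket in~\eqref{eq:chi} equals $\Pi\,(e^X-1+O(\varrho))$.
By~\eqref{eq:Pi} and $\sqrt{e_1}\,|X|\le e_1+X^2$,
\begin{equation}\label{eq:last}
\Hel^2\lesssim|\E[\Pi_0X]|+\E X^2+e_1+\varrho .
\end{equation}

\emph{Single observations.}
In each term of $\E[\Pi_0X]$, integrate first over $\zeta_1$, whose coefficient in
$\bd_i^\top\bze$ is one. The product of $\Pi_0$ and the density of $\bze$ has bounded derivatives
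of every order. The function $g*g$ has vanishing moments up to order $M$. Taylor's formula gives
$|\E[\Pi_0X]|\le Cu^M$.

\emph{Pairs.}
The vector $\bze-\bze'$ has a bounded density with bounded support, and $g*g$ is supported in
$[-2,2]$. The two strips $|\bd_i^\top\bm t|\le2u$ and $|\bd_j^\top\bm t|\le2u$ meet in a
parallelogram of area $16u^2/|x_i-x_j|$. Each strip alone has probability at most $Cu$. Therefore
\[
\E X^2\le\frac{C\lambda^2u}{n^2}\sum_{i,j}\min\Bigl\{1,\frac{u}{|x_i-x_j|}\Bigr\}
\lesssim\lambda^2u^2 .
\]
The last step applies~\eqref{eq:pairs} to the dyadic ranges of $|x_i-x_j|$, which is allowed
because $u\ge1/n$. Substitution in~\eqref{eq:last} proves the lemma.
\end{proof}

\end{document}
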